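# Generalized Shrinkage without Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Hansen (2008). The theorem concerns an asymptotically normal estimator shrunk towards three or more smooth restrictions, when the true parameter is local to those restrictions. It gives the limit distribution of the shrinkage estimator and its exact asymptotic risk under inverse-covariance weighting, and shows that shrinkage strictly lowers this risk. As in the original proof, risk is the expected loss under the limit distribution.

We obtain all of these conclusions, under the original assumptions, from one linear change of variables and the inequality $e^u\ge 1+u$. The proof uses no form of Stein's lemma, no divergence calculation and no non-central chi-square theory.

The same argument handles other weight matrices. There it shows that the eigenvalue condition in Hansen's targeted shrinkage theorem needs a correction in general, which we supply.

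## 1 Introduction

Let $X\sim \mathrm N(\delta,I_r)$ with $r\ge3$. The positive-part James-Stein estimator of $\delta$ is

$$X-w(X)X,\qquad w(x)=\min\left\{1,\frac{r-2}{x'x}\right\}. \tag{1}$$

Its mean squared error is below that of $X$ for every $\delta$. Hansen (2008, Theorem 1) proved a large-sample counterpart for general econometric estimators, under local asymptotics. In his result the target of shrinkage is defined by nonlinear restrictions, and the restricted estimator may be inefficient.

The one substantial step in such a theorem is to evaluate the expected product of the estimation error and the shrinkage term. The standard route has three parts. One proves Stein's integration-by-parts formula for vector fields which need not be smooth. One checks that the trimmed shrinkage term is such a field. One then computes its matrix of derivatives and reduces the resulting traces and quadratic forms. Conditioning can reduce Hansen's problem to (1), but the same work must then be done for (1).

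This paper replaces all three parts by a substitution. In the integral $\mathrm E\,w(X)$, stretch the $r$ restricted directions by a factor $t$. Volume is multiplied by $t^r$. The weight $w$ is unchanged where it is trimmed, and is multiplied by $t^{-2}$ where it is not. This produces the two constants in the risk formula, $r$ and $r-2$. The inequality $e^u\ge1+u$ then bounds the cross term from below when $t>1$ and from above when $t<1$, and the bounds meet as $t\to1$. The only passage to the limit in this calculation is bounded convergence. The argument is self-contained and includes (1) as a special case.

The risk theory of (1) goes back to Stein (1956), James and Stein (1961) and Baranchik (1964). The usual modern proof is that of Stein (1981), and Brandwein and Strawderman (2012) survey its variants. Brown and Zhao (2012) give a geometric explanation, which they present as a heuristic. Hansen (2016) develops the 2008 paper for maximum likelihood, and we use his trimmed definition of asymptotic risk.

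Our cross-term identity is an instance of Stein's, and the tools by which we reach it have precedents. Lemma 1 is the information inequality of Gibbs and of Kullback and Leibler (1951). Rescaling a minimizer to obtain an identity is Fock's (1930) method for the virial theorem. Ley and Swan (2013) derive Stein operators from scale families, and Liu (2026) derives Stein's identity from translation invariance. Closest to our argument, Serré, Kalogeratos and Vayatis (2024, Corollary B.7) deduce Stein's identity for continuously differentiable Lipschitz fields from the nonnegativity of Kullback-Leibler divergence. What we add is to absorb the shrinkage weight into the density, so that the perturbation can be linear. Its Jacobian is then a constant, and the kink in the weight requires no smoothing or weak derivatives. We have not seen this proof of the shrinkage theorem elsewhere.

Section 2 gives the assumptions and the estimator. Section 3 states the main theorem. Section 4, which is not needed for that theorem, treats other weight matrices. The proofs are in the Appendix.

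## 2 Model and Shrinkage Estimator

The parameter is $\theta_n\in\mathbb R^k$, and the restrictions are $h(\theta)=0$ for a function $h:\mathbb R^k\to\mathbb R^r$. We have an unrestricted estimator $\hat\theta_n$, a restricted estimator $\tilde\theta_n$, and a covariance matrix estimator $\hat V_n$. The following two assumptions are Hansen's.

**Assumption 1**

1. *$\theta_n=\theta_0+n^{-1/2}\delta$ for some $\delta\in\mathbb R^k$, and $h(\theta_0)=0$.*
2. *The $k\times r$ matrix $H(\theta)=\partial h(\theta)'/\partial\theta$ is continuous near $\theta_0$.*
3. *$H=H(\theta_0)$ has rank $r>2$.*

**Assumption 2**

1. *$\sqrt n(\hat\theta_n-\theta_n)\xrightarrow{d}Z\sim\mathrm N(0,V)$, where $V>0$.*
2. *$\hat V_n\xrightarrow{p}V$.*
3. *There is a symmetric matrix $G$ with $\operatorname{rank}(GH)=r$ for which*
$$\tilde\theta_n=\hat\theta_n-GH(H'GH)^{-1}h(\hat\theta_n)+o_p(n^{-1/2}).$$

The last display presupposes that $H'GH$ is invertible. It does not require $G=V$. Define

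$$B=GH(H'GH)^{-1}H',\qquad W_G=B'V^{-1}B.$$

In Hansen's notation $B=GP_G$. Since $B^2=B$ and $\operatorname{tr}B=r$, the matrix $B$ is a projection of rank $r$, possibly oblique. This is all that the risk calculation uses about $G$ and $H$.

Write $(a)_1$ for $a$ trimmed to the interval $[0,1]$, and read a positive number divided by zero as $+\infty$. The *generalized shrinkage estimator* is

$$\hat\theta_n^*=\hat\theta_n-\left(\frac{r-2}{D_n}\right)_1(\hat\theta_n-\tilde\theta_n),\qquad D_n=n(\hat\theta_n-\tilde\theta_n)'\hat V_n^{-1}(\hat\theta_n-\tilde\theta_n).$$

It may be defined arbitrarily when $\hat V_n$ is singular, an event whose probability tends to zero.

## 3 Limit Distribution and Risk

For an estimator $\bar\theta_n$ and a symmetric matrix $K\ge0$, let $L_n=n(\bar\theta_n-\theta_n)'K(\bar\theta_n-\theta_n)$. The *asymptotic risk* is

$$R(\bar\theta_n,K)=\lim_{\zeta\to\infty}\liminf_{n\to\infty}\mathrm E\min\{L_n,\zeta\},$$

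and we abbreviate $R(\bar\theta_n,V^{-1})$ to $R(\bar\theta_n)$. If $\sqrt n(\bar\theta_n-\theta_n)\xrightarrow{d}\xi$, then weak convergence followed by monotone convergence gives

$$R(\bar\theta_n,K)=\mathrm E\,\xi'K\xi. \tag{2}$$

Hansen (2008) writes the risk as $\lim\mathrm EL_n$, but the quantity he evaluates is (2). The two agree whenever $L_n$ is uniformly integrable, so our results also hold for the untrimmed limit in that case. Some such convention is unavoidable. Start from an exact Gaussian model, and shift both $\hat\theta_n$ and $\tilde\theta_n$ by a fixed nonzero vector on an independent event of probability $n^{-1/2}$. Assumptions 1 and 2 still hold, but the untrimmed risks of $\hat\theta_n$ and $\hat\theta_n^*$ are both infinite.

**Theorem 1** (Hansen, 2008) *Suppose that Assumptions 1 and 2 hold, and let $X=Z+\delta$. Then, jointly with $\sqrt n(\hat\theta_n-\theta_n)\xrightarrow{d}Z$,*

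$$\sqrt n(\hat\theta_n-\tilde\theta_n)\xrightarrow{d}BX,\qquad \sqrt n(\hat\theta_n^*-\theta_n)\xrightarrow{d}Z-\left(\frac{r-2}{X'W_GX}\right)_1BX. \tag{3}$$

*The asymptotic risks are*

$$R(\hat\theta_n)=k,\qquad R(\hat\theta_n^*)=k-\mathrm E\,g_G(X), \tag{4}$$

*where*

$$g_G(x)=\begin{cases}2r-x'W_Gx&\text{if }x'W_Gx<r-2,\\[4pt] \dfrac{(r-2)^2}{x'W_Gx}&\text{if }x'W_Gx\ge r-2.\end{cases}$$

*For every $\delta$,*

$$R(\hat\theta_n^*)<R(\hat\theta_n). \tag{5}$$

The limits in (3) follow from the delta method, and (5) follows from (4) because $g_G$ is positive. The simplification is in the proof of (4). That proof applies the matrix $I+sB$, which stretches the range of $B$ by the factor $1+s$ and fixes its null space. These two subspaces need not be orthogonal, so an inefficient restricted estimator requires no extra work.

## 4 Targeted Shrinkage

We now let one weight matrix $W$ be used to construct the estimator, and another, $K$, to evaluate it.

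**Assumption 3** *$W_n\xrightarrow{p}W$ and $C_n\xrightarrow{p}C>0$, where $W\ge0$ is symmetric and $H'GWGH>0$.*

The *targeted shrinkage estimator* is

$$\hat\theta_n^{**}=\hat\theta_n-\left(\frac{C_n}{n(\hat\theta_n-\tilde\theta_n)'W_n(\hat\theta_n-\tilde\theta_n)}\right)_1(\hat\theta_n-\tilde\theta_n).$$

By Assumption 3, $y'Wy>0$ for nonzero $y$ in the range of $B$. With maxima taken over such $y$, define

$$q(y)=\frac{y'WBVKy}{y'Wy},\qquad \lambda=\max\{0,\max_y q(y)\},\qquad \kappa=\max_y\frac{y'Ky}{y'Wy}.$$

Also set $q(0)=0$ and $\tau=\operatorname{tr}(VKB)$.

**Theorem 2** *Suppose that Assumptions 1, 2 and 3 hold and that $K\ge0$ is symmetric. With $Y=B(Z+\delta)$, $D=Y'WY$ and $w=(C/D)_1$,*

$$\begin{aligned}R(\hat\theta_n,K)-R(\hat\theta_n^{**},K)&=\mathrm E\Big[w\big(2\tau-4q(Y)1(D>C)-wY'KY\big)\Big]\\&\ge(2\tau-4\lambda-C\kappa)\,\mathrm Ew.\end{aligned} \tag{6}$$

*Hence shrinkage strictly reduces risk for every $\delta$ if $C\kappa<2(\tau-2\lambda)$. This holds in particular if $K=W$ and $C=\tau-2\lambda>0$.*

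The equality in (6) is the formula in Hansen's Lemma 2. The sufficient conditions are those of his Theorems 2 and 3, except that in place of $\lambda$ he uses the largest eigenvalue of $A=(H'GH)^{-1}H'GKVH$.

To compare the two constants, put $y=GHu$. The numerator of $q$ is then the quadratic form in $u$ with matrix

$$(H'GWGH)(H'GH)^{-1}(H'VKGH).$$

When this matrix is symmetric, $\max q=\lambda_{\max}(A)$. For $K=W$, this covers the cases $G=V$, $W=V^{-1}$ and $W=G^{-1}$. Without symmetry the eigenvalue need not bound $q$, and Hansen's Theorem 2 can fail as printed.

**Example 1** Let $k=4$, $h(\theta)=(\theta_1,\theta_2,\theta_3)'$ and $G=I$. With $e_j$ denoting the unit vectors, take the positive definite matrices

$$K=W=I+e_1e_4'+e_4e_1'+e_4e_4',\qquad V=I+e_2e_4'+e_4e_2'+e_4e_4'.$$

Then $A$ is $I_3$ with an additional $1$ in position $(1,2)$. So $\tau=3$, and Hansen's constant is $C=\operatorname{tr}A-2\lambda_{\max}(A)=1$. On the range of $B$ we have $y'Wy=y'y$ and $q(y)=1+y_1y_2/y'y$.

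Let $\delta=t(1,1,0,0)'$ with $t\to\infty$. Then $t^2w\to1/2$, $q(Y)\to3/2$ and $wD\to1$. Also $t^2\le D+Z'Z$, so $t^2w\le1+Z'Z$. By dominated convergence, $t^2$ times the risk difference in (6) tends to $\frac12(6-6-1)=-\frac12$. Thus shrinkage increases risk for large $t$.

## 5 Appendix

Write $\langle a,b\rangle=a'V^{-1}b$ and $\|a\|^2=\langle a,a\rangle$. Throughout, $Z\sim\mathrm N(0,V)$ and $X=Z+\delta$. Inside expectations, $w$, $\ell$ and $D$ are evaluated at $X$.

**Lemma 1** *Let $w:\mathbb R^k\to(0,1]$ be measurable and let $T$ be an invertible matrix. Suppose that*

$$\ell(x)=\log\frac{|\det T|\,w(Tx)}{w(x)}$$

*is bounded. Then, with $U=TX-X$,*

$$\mathrm E[w\ell]\le\mathrm E\left[w\left(\langle Z,U\rangle+\tfrac12\|U\|^2\right)\right].$$

**Proof:** Let $p(x)\propto\exp(-\frac12\|x-\delta\|^2)$ be the density of $X$. Substituting $Tx$ for $x$, and then using $e^u\ge1+u$,

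$$\begin{aligned}\mathrm Ew&=\int|\det T|\,w(Tx)\,p(Tx)\,dx\\&=\mathrm E\left[w\exp\left(\ell-\langle Z,U\rangle-\tfrac12\|U\|^2\right)\right]\\&\ge\mathrm Ew+\mathrm E\left[w\left(\ell-\langle Z,U\rangle-\tfrac12\|U\|^2\right)\right].\qquad\blacksquare\end{aligned}$$

**Proof of Theorem 1:** Set

$$c=r-2,\qquad Y=BX,\qquad D(x)=\|Bx\|^2=x'W_Gx,\qquad w(x)=\frac{c}{\max\{c,D(x)\}}.$$

*Limits.* We have $X_n=\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}X$. The delta method and Assumption 2.3 give $\sqrt n(\hat\theta_n-\tilde\theta_n)=BX_n+o_p(1)$. As $\hat V_n\xrightarrow{p}V$, the continuous mapping theorem gives (3), in which the second limit is $Z-wY$.

*Cross term.* Apply Lemma 1 with $T=I+sB$ and $|s|\le1/2$, so that $U=sY$. Because $B$ is a projection of rank $r$, we have $\det T=(1+s)^r$ and $BT=(1+s)B$. Therefore

$$\mathrm E[w\ell_s]\le s\,\mathrm E[w\langle Z,Y\rangle]+\tfrac12s^2\,\mathrm E[wD], \tag{7}$$

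where

$$\ell_s=r\log(1+s)+\log\frac{\max\{c,D\}}{\max\{c,(1+s)^2D\}}.$$

The function $\ell_s$ lies between $c\log(1+s)$ and $r\log(1+s)$, so $|\ell_s|\le2r|s|$. At a point with $D\ne c$, it equals $m\log(1+s)$ for all sufficiently small $|s|$, where

$$m=\begin{cases}r&\text{if }D<c,\\c&\text{if }D\ge c.\end{cases}$$

The quadric $\{D=c\}$ has probability zero. Divide (7) by $s$, and let $s\to0$ first from above and then from below. Bounded convergence gives two opposite inequalities, and hence

$$\mathrm E[w\langle Z,Y\rangle]=\mathrm E[wm]. \tag{8}$$

*Risk.* By (2), $R(\hat\theta_n)=\mathrm E\|Z\|^2=k$. By (2) and (8),

$$R(\hat\theta_n^*)=\mathrm E\|Z-wY\|^2=k-\mathrm E[w(2m-wD)].$$

If $D<c$, then $w=1$ and $w(2m-wD)=2r-D>0$. If $D\ge c$, then $wD=m=c$ and $w(2m-wD)=c^2/D>0$. This proves (4) and (5). $\blacksquare$

**Remark** For (5) alone, even bounded convergence is unnecessary. When $s>0$, insert $\ell_s\ge c\log(1+s)$ into (7), divide by $s$, and let $s\downarrow0$. This gives $\mathrm E[w\langle Z,Y\rangle]\ge c\,\mathrm Ew$. Since $wD\le c$, it follows that $\mathrm E\|Z-wY\|^2\le k-c\,\mathrm Ew<k$.

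**Proof of Theorem 2:** Now set $D(x)=x'B'WBx$ and $w(x)=C/\max\{C,D(x)\}$. As before, $\sqrt n(\hat\theta_n^{**}-\theta_n)\xrightarrow{d}Z-wY$. By (2), the risk difference is $\mathrm E[2wZ'KY-w^2Y'KY]$.

Apply Lemma 1 with $T=I+sVKB$ and $|s|$ small. Then $\langle Z,U\rangle=sZ'KY$, $\mathrm E\|U\|^2=O(s^2)$ and $\log\det T=s\tau+O(s^2)$. Since $W$ is positive definite on the range of $B$, the function $q$ is bounded and

$$D(Tx)=D(x)\left(1+2s\,q(Bx)+O(s^2)\right)$$

uniformly in $x$. Hence $\ell/s$ is uniformly bounded, and off the null set $\{D=C\}$ it tends to $\tau-2q(Y)1(D>C)$ as $s\to0$. Dividing by $s$ and taking the two one-sided limits gives

$$\mathrm E[wZ'KY]=\mathrm E\left[w\left(\tau-2q(Y)1(D>C)\right)\right].$$

This proves the equality in (6). The inequality follows from $q(Y)1(D>C)\le\lambda$ and $wY'KY\le\kappa wD\le\kappa C$. Finally, $\mathrm Ew>0$, and $\kappa=1$ when $K=W$. $\blacksquare$
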